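# Sublinear extended formulations for the 0–1 hypercube with many forbidden points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a set of $m\ge 2$ points of $B=\{0,1\}^n$. The convex hull of $B\setminus V$ is known to have an extended formulation of size $O(mn)$. We show that it has one of size $n^{O(1)}m^{1-c/\log(2n/\log m)}$, where $c>0$ is an absolute constant, and one of size $O(m/\log m)$ if $m\ge n^8$. For $m\ge n^2$ it also has a semidefinite formulation of order $O(n^2\sqrt m)$. These are existence results.

## 1 Introduction

Let $B:=\{0,1\}^n$, and let $V\subsetneq B$ have $m$ elements. Write $xc(P)$ for the least number of inequalities in an extended formulation of a polytope $P$. Angulo, Ahmed and Dey [2] proved that $xc(conv(B\setminus V))=O(mn)$, and a second construction [3] gives $n(m+4)$. Facet counts and lower bounds are studied in [1]. For very large $m$, the better estimate is $9\cdot 2^n/n$, which holds for every 0–1 polytope with $n\ge4$ [4].

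Can we use far fewer inequalities than there are forbidden points? We show that we can, for every $V$, once $m$ exceeds a fixed polynomial in $n$. Logarithms are in base 2.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and all $V\subsetneq B$ with $m=|V|\ge2$.*

*(a) $xc(conv(B\setminus V))\le n^C\,m^{1-c/\log(2n/\log m)}$.*

*(b) If $m\ge n^8$, then $xc(conv(B\setminus V))\le Cm/\log m$.*

*(c) If $m\ge n^2$, then $conv(B\setminus V)$ is a linear image of an affine section of the cone of positive semidefinite matrices of order at most $Cn^2\sqrt m$.*

When $\log m$ exceeds a large constant times $\log^2 n$, the factor $n^C$ in (a) is absorbed by halving $c$. The bound is then $m^{1-\Omega(1/\log n)}$ or better, and it becomes $m^{1-\Omega(1)}$ for $m=2^{\Omega(n)}$. We claim no smaller linear formulation for $m<n^8$, and no polynomial-time construction.

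Part (a) rests on the fact that the points cut off by a valid inequality form a knapsack set. Large subsets of knapsack sets are dense in affine copies of smaller cubes, where we apply a bound for arbitrary 0–1 polytopes (Theorem 8). That bound is the one asked for in [9, Problem 1], and we prove it in full. The remaining points are handled by hashing.

Several ideas come from earlier work. Sharing inequalities among separated groups of vertices is due to Shitov [14] and to Kwan, Sauermann and Zhao [11]. Hrubeš and Talebanfard [9] pass from the cube to bipartite graphs, and Lemma 6 extends a decomposition in their Remark 9. A logarithmic saving for edge polytopes appears in [6]. We also adapt two-level hashing [7], Ruzsa's covering argument [13], cap coverings [5], the container method [10], and formulations from dynamic programming [12].

## 2 Dictionaries

**Definition 2.** *A dictionary for a family of functions on a finite set $X$ is a set of nonnegative functions on $X$ that generates every member of the family as a nonnegative combination.*

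By Yannakakis' theorem [17], if $X\subseteq B$ and $|X|\ge2$, then $xc(conv(X))$ is the least size of a dictionary for the slack functions of the facets. Such a dictionary generates all affine functions that are nonnegative on $X$. Dictionaries on the parts of a partition of $X$ can be combined by extending their functions by zero.

We write $[\,\cdot\,]$ for the indicator of a condition. The *oscillation* of a function is its maximum minus its minimum. We often use that if $M$ events each have probability at least $\delta$, then some $O((1+\log M)/\delta)$ sample points meet all of them.

**Lemma 3.** *Let $b\ge1$ be an integer, let $\mathcal F$ be a family of subsets of a finite set $I$, each of size at most $b$, and let $L:=\lceil\log(b(|\mathcal F|+1))\rceil+6$. There is a family $\mathcal C$ of at most $bL^3$ subsets of $I$ such that, for each $F\in\mathcal F$, the set $I$ can be partitioned into members of $\mathcal C$ that each meet $F$ at most once. Each element lies in at most $L$ members, and each member has at most $6|I|/b+L$ elements.*

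*Proof.* Distribute $I$ uniformly at random among $b$ blocks. A binomial variable reaches a value $z$ that is at least six times its mean with probability at most $2^{-z}$. Hence, for some outcome, every block has at most $6|I|/b+L$ elements and at most $L$ elements of each $F$.

A random coloring with $L^2$ colors is injective on a given set of at most $L$ elements with probability at least $1/2$. Since $b|\mathcal F|2^{-L}<1$, there are $L$ colorings such that, for each $F$ and each block, one of them is injective on their intersection. Let $\mathcal C$ consist of the color classes within blocks. $\square$

**Definition 4.** *Let $\mathcal P$ be a partition of $X$ and let $\Phi$ be a finite set of functions $X\to[0,1]$. A function is $\rho$-flat for $(\mathcal P,\Phi)$ if on each part it has the form $\kappa+\sum_{\varphi\in\Phi}\alpha_\varphi\varphi$ with constants satisfying $\sum|\alpha_\varphi|\le\rho$.*

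**Lemma 5.** *Let $s\ge0$ be $\rho$-flat for $(\mathcal P,\Phi)$, and let $\{x:s(x)\le4\rho\}\subseteq U\subseteq X$. Let $\pi$ be a partial map from $X$ to $U$ that fixes every point of $U$. Sort the points $x$ into sets $G$ according to the part of $x$, the part of $\pi(x)$ (or its being undefined), and whether $x\in U$. Then $s$ is generated by the indicators of the fibers of $\pi$ together with the restrictions to the sets $G$ of*
$$1,\quad \varphi,\quad 1-\varphi,\quad \varphi\circ\pi,\quad 1-\varphi\circ\pi\qquad(\varphi\in\Phi).$$

*Proof.* Compositions with $\pi$ are taken to be zero where $\pi$ is undefined. Let $s_0$ equal $s$ on the parts where $\min s\le\rho$, and zero elsewhere. Then $0\le s_0\le2\rho$, and the fiber indicators generate $s_0\circ\pi$.

Let $f:=s-s_0\circ\pi$. On a set $G\subseteq U$, either $f=0$ or $f=s>\rho$. On any other $G$, we have $f>2\rho$. So on every $G$ we can write $f=\kappa+\sum\alpha_\psi\psi$ with $f\ge\sum|\alpha_\psi|$, where each $\psi$ is some $\varphi$ or $\varphi\circ\pi$. Rewrite each term with $\alpha_\psi<0$ as $|\alpha_\psi|(1-\psi)-|\alpha_\psi|$. The resulting constant term is at least $\min_G f-\sum|\alpha_\psi|\ge0$. $\square$

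Consider a bipartite graph with edge set $E\subseteq A\times\mathcal Z$. A pair $(S,T)$ with $S\subseteq A$ and $T\subseteq\mathcal Z$ is *independent* if $S\times T$ contains no edge. Its function on $E$ is
$$f_{S,T}(a,Z):=[a\notin S]\,[Z\notin T].$$

**Lemma 6.** *(i) Let $\mathcal C$ be a family of subsets of $A$. Consider the independent pairs for which $A$ can be partitioned into members of $\mathcal C$ that each meet $S$ at most once. Their functions have a dictionary of size at most $\sum_{D\in\mathcal C}(|D|+|\mathcal Z|)$.*

*(ii) If $1\le b\le2^{O(n)}$, the functions of any $2^{O(n^2)}$ independent pairs with $|S|\le b$ have a dictionary of size $n^{O(1)}(|A|+b|\mathcal Z|)$. The same holds with the two sides exchanged.*

*Proof.* If $D\cap S=\{a'\}$, then on $E$ we have
$$[a\in D]\,f_{S,T}(a,Z)=[a\in D\setminus\{a'\}]\,[(a',Z)\in E]+\sum_{Z'\notin T:\ (a',Z')\notin E}[a\in D]\,[Z=Z'].$$
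If $D\cap S=\emptyset$, the left side is $\sum_{Z'\notin T}[a\in D][Z=Z']$. This proves (i), and (ii) follows from Lemma 3. $\square$

## 3 Binary expansion and dense sets

For $Y\subseteq B$ and a given integer $h\ge1$, let
$$\widehat Y:=\Big\{\sum_{l=0}^{h-1}2^lz^l:\ z^0,\dots,z^{h-1}\in Y\Big\}\subseteq\{0,\dots,2^h-1\}^n.$$
Binary expansions are unique, so $|\widehat Y|=|Y|^h$.

We use two known results. Talagrand's inequality [15] states that if $Z\subseteq B$ is nonempty and $x$ is uniform in $B$, then $\mathbb E\exp(\mathrm{dist}(x,conv(Z))^2/4)\le2^n/|Z|$, where the distance is Euclidean. The $M^*$ bound [16, Theorem 9.4.2] gives, for a bounded $T\subseteq\mathbb R^n$ and an integer $r\ge1$, a subspace $E$ of codimension at most $r$ with
$$\mathrm{diam}(T\cap E)=O\Big(r^{-1/2}\,\mathbb E\sup_{w\in T}w\cdot\xi\Big),$$
where $\xi$ is a standard Gaussian vector.

**Lemma 7.** *Let $1/n\le\gamma\le1/4$, and let $Z\subseteq B$ have at least $2^{(1-\gamma)n}$ points. For some $q=O(\gamma n\log^2(1/\gamma))$, there are at most $2^q$ pairs $(\mathcal P,\Phi)$ on $B$, with $|\mathcal P|,|\Phi|\le2^q$, with the following property. Every linear function with oscillation at most 1 on $Z$ equals $g\cdot x+f(x)$ on $B$, where $\|g\|_1\le6\gamma^{-1/2}$ and $f$ is $\gamma$-flat for one of the pairs.*

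*Proof.* Let $\|w\|_Z$ be the oscillation of $w\cdot x$ on $Z$, which is a polyhedral seminorm. Let $W$ be its unit ball, $R:=(\gamma n)^{-1/2}$, and $T:=\{w\in W:\|w\|_2\le R\}$. For $w\in T$ and $x,x'\in B$,
$$w\cdot(x-x')\le1+R\,\mathrm{dist}(x,conv(Z))+R\,\mathrm{dist}(x',conv(Z)).$$
Take $x$ uniform and $x'=\mathbf 1-x$, so that $\varepsilon:=x-x'$ is a uniform sign vector. Talagrand's and Jensen's inequalities give $\mathbb E\sup_T w\cdot\varepsilon\le1+2R\sqrt{3\gamma n}<5$.

Write $\xi=\xi'+\xi''$, where $\xi'$ retains the coordinates of absolute value at most $t$. For some $t=O(\sqrt{\log(1/\gamma)})$ we have $\mathbb E\|\xi''\|_2\le\sqrt{\gamma n}$. By symmetry and convexity, $\mathbb E\sup_Tw\cdot\xi'\le5t$. Thus $\mathbb E\sup_Tw\cdot\xi\le5t+1$. The $M^*$ bound yields a subspace $E$ of codimension $r=O(\gamma n\log(1/\gamma))$ with $\mathrm{diam}(T\cap E)<R$. By scaling, $\|u\|_2\le R$ for all $u\in W\cap E$.

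Choose $2^h\in[1/\gamma,2/\gamma)$ and set $\eta:=\gamma2^{-h-3}$. Let $\mathcal N\subseteq W$ be an $\eta$-net of $W$ for the quotient seminorm modulo $E$, of size at most $(3/\eta)^r$. Every $w\in W$ equals $w^0+u^0+\eta w'$ with $w^0\in\mathcal N$, $u^0\in E$ and $w'\in W$. Here $\|u^0\|_Z\le3$, so $\|u^0\|_2\le3R$. Iterating gives
$$w=g+w^0+\sum_{i\ge1}\eta^iw^i+w^\infty,\qquad w^i\in\mathcal N,\quad\|g\|_2\le6R,\quad\|w^\infty\|_Z=0.\tag{1}$$
In particular, $\|g\|_1\le6\gamma^{-1/2}$.

Choose a maximal set of points $p\in B$ whose translates $p+\widehat Z$ are disjoint. It has at most $(2^h+1)^n/|Z|^h\le e^{\gamma n}2^{h\gamma n}$ elements. By maximality, each $x\in B$ lies in $p+\widehat Z-\widehat Z$ for one of them. Partition $B$ accordingly. On each part, every $v\cdot x$ has oscillation at most $2^{h+1}\|v\|_Z$.

For each $v\in\mathcal N$, put into $\Phi$ the function $2^{-h-1}(v\cdot x-\min v\cdot x')$, with the minimum taken over the part of $x$. The last two terms of (1) are then $(\gamma/2)$-flat. For each choice of $w^0$, subdivide every part into $O(\gamma^{-2})$ parts on which $w^0\cdot x$ has oscillation at most $\gamma/2$. Add to $\Phi$ the function $(2/\gamma)(w^0\cdot x-\min w^0\cdot x')$, with the minimum taken over the new part. This gives the required pair for each $w^0\in\mathcal N$. $\square$

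**Theorem 8.** *There is $c_0\in(0,1)$ such that, for all sufficiently large $n$ and all $X\subseteq B$, the affine functions that are nonnegative on $X$ have a dictionary of size at most $2^{(1-c_0)n}$.*

*Proof.* Fix a sufficiently small constant $\beta>0$, and let $n$ be large in terms of $\beta$. For $0\le i\le16$, let
$$\beta_i:=\beta^{1-i/160},\qquad b_i:=\lceil2^{(1-\beta_i)n}\rceil.$$
If $|X|\le b_0$, the indicators of the points suffice, so assume $|X|>b_0$.

There are at most $2^{n^2}$ facets. Add a small positive multiple of $1+\sum_l2^lx_l$ to each slack function, so that it takes distinct positive values on $X$. It is enough to treat these perturbed functions, because the matrices of nonnegative rank at most a given number form a closed set. For such a function $s$, let $\lambda_i$ be its $b_i$-th smallest value on $X$. We build a dictionary for each of two cases and take the union.

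**Case 1:** $\lambda_{i+1}\ge\beta^{1/4}\lambda_i$ for some $i<16$.

Fix $i$ and scale $s$ so that $\lambda_i=1$. Let $Y_s:=\{x\in X:s(x)\le1\}$, $\rho:=\beta^{1/4}/5$ and $\ell:=\lfloor\beta_{i+1}n\rfloor$. Then
$$|\{x\in X:s(x)\le5\rho\}|\le2^{n-\ell}.\tag{2}$$

For $p\in\{0,1,2\}^n$, let $I_p:=\{l:p_l=1\}$ and $Z_p:=\{z\in X:p-z\in X\}$. The points of $Z_p$ agree outside $I_p$, so we view $Z_p$ as a subset of $\{0,1\}^{I_p}$. Say that $p$ *suits* $s$ if
$$p\in Y_s+Y_s,\qquad|I_p|\ge n/4,\qquad|Z_p|\ge2^{(1-9\beta_i)|I_p|}.$$

Let $p$ be the sum of two independent uniform points of $B$. Given $p$, the conditional probability that both lie in $Y_s$ is at most $|Z_p|2^{-|I_p|}$. This conditional probability has mean at least $\delta:=2^{-2\beta_in}$, so it is at least $\delta/2$ with probability at least $\delta/2$. Also, $\Pr(|I_p|<n/4)\le e^{-n/8}$. Thus $p$ suits $s$ with probability at least $\delta/4$, and a list of $O(n^2/\delta)$ points contains a suitable one for every $s$.

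If $p$ suits $s$, then $s(z)+s(p-z)=2s(p/2)\le2$, so $0\le s\le2$ on $Z_p$. Apply Lemma 7 to $Z_p$ with $\gamma=9\beta_i$. The terms of $s$ indexed by $I_p$ become $g\cdot x+f(x)$, where $\|g\|_1\le4\beta^{-1/2}$ and $f$ is $18\beta_i$-flat for some pair $(\mathcal P,\Phi)$. Add the coordinate functions to $\Phi$.

Fix $\lfloor|I_p|/(4\ell)\rfloor\ge\beta^{-9/10}/32$ disjoint subsets of $I_p$ of size $4\ell$. One of them, $J$, has $\|g_J\|_1\le128\beta^{2/5}$. Since $\beta_i\log^2(1/\beta)/\beta_{i+1}$ tends to zero with $\beta$, we may assume that $|\mathcal P|$, $|\Phi|$ and the number of choices of $(p,\mathcal P,\Phi,J)$ are each at most $2^{\ell/10}$. Fix one choice.

Group the points of $X$ by their coordinates outside $J$ and their part of $\mathcal P$. Cut each group into *chunks* of exactly $2^{2\ell}$ points, and number the points in each chunk. At most $2^{n-2\ell+\ell/10}$ points are left over, and we give each its own indicator. Since $128\beta^{2/5}+18\beta_i\le\rho$, the function $s$ is $\rho$-flat for $\Phi$ and the partition into chunks.

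Call a chunk *near* if $s\le4\rho$ somewhere on it. Then $s\le5\rho$ on all of it, so by (2) there are at most $2^{n-3\ell}$ near chunks. Apply Lemma 3 to the sets of near chunks, with $b=2^{n-3\ell}$ and $L=O(n^2)$. For a given $s$, partition the chunks into members of $\mathcal C$ that each contain at most one near chunk. Let $\pi$ send a point to the equally numbered point of the near chunk in its member, if there is one. Lemma 5 applies, with $U$ the union of the near chunks.

Over all $s$, at most $bL^32^{2\ell}$ fibers occur. Every other function in Lemma 5 is determined, up to $4|\Phi|+1$ choices, by one chunk or by two chunks in a common member of $\mathcal C$. There are at most $2^{n-2\ell}L(6\cdot2^\ell+L)$ such pairs. Summing over all choices, this case needs $n^{O(1)}2^{n-4\ell/5}$ functions for each $i$.

**Case 2:** $\lambda_{i+1}<\beta^{1/4}\lambda_i$ for all $i<16$.

Let $\mathcal S$ be the family of these functions, scaled so that $\lambda_{16}=1$. With $Y_s:=\{x\in X:s(x)\le1\}$, we have
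$$|Y_s|\ge2^{(1-\beta^{9/10})n},\qquad|\{x\in X:s(x)\le\beta^{-4}\}|\le b_0.\tag{3}$$
Choose $2^h\in[\beta^{-2},2\beta^{-2})$, $j:=\lceil\beta^{-1/5}\rceil$ and $\rho:=\beta^{-3}$.

Consider the sets $x^1+\dots+x^i+\widehat Y_s$, where $s\in\mathcal S$, $i\le j$ and $x^1,\dots,x^i\in X$. There are $2^{O(n^2)}$ of them. Each has $|Y_s|^h$ points and lies in $\{0,\dots,2^h+j-1\}^n$. Hence some set $P$ with
$$\log|P|=O(\beta^{9/10}\log(1/\beta)\,n)$$
meets all of them.

Suppose a point lies in both $x^1+\dots+x^i+\widehat Y_s$ and $z^1+\dots+z^i+\widehat X$, with all $z^l\in X$. Both expressions combine points of $X$ with the same total weight. Since $s$ is affine and nonnegative on $X$,
$$s(z^l)\le s(x^1)+\dots+s(x^i)+2^h-1\qquad\forall\, l\le i.\tag{4}$$

*Claim 1:* There is a list of pairs $(\mathcal P,\Phi)$ such that every $s\in\mathcal S$ is $\rho$-flat for one of them. The length of the list, $|\mathcal P|$ and $|\Phi|$ are at most $2^{n/20}$.

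For $p\in P$, let $N_p:=\{x\in X:p\in x+\widehat X\}$. Given $s$, some $p\in P$ lies in $x+\widehat Y_s$ for at least $|Y_s|/|P|$ points $x\in Y_s$. Then $|N_p|\ge|Y_s|/|P|$, and (4) gives $0\le s\le2^h$ on $N_p$. Apply Lemma 7 to each such $N_p$ with $\gamma=\Theta(\beta^{9/10}\log(1/\beta))$, and add the coordinate functions to each $\Phi$. The claim follows because $2^h(6\gamma^{-1/2}+\gamma)\le\rho$. $\Diamond$

*Claim 2:* There are at most $2^{n/20}$ subsets $U$ of $X$, each of size at most $b:=\lceil2^{(1-\beta/2)n}\rceil$, such that for every $s\in\mathcal S$ one of them contains $\{x\in X:s(x)\le4\rho\}$.

For $\mathcal T\subseteq\mathcal S$, let $T_i(\mathcal T)$ be the set of $i$-tuples of points of $X$ on all of whose entries some single $s\in\mathcal T$ is at most $5\rho$. Assign to each tuple in $T_j(\mathcal S)$ such a function $s$ and a point of $P\cap(x^1+\dots+x^j+\widehat Y_s)$. By (4), the function of one tuple is at most $5j\rho+2^h\le\beta^{-4}$ on the entries of every tuple assigned the same point. By (3),
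$$|T_j(\mathcal S)|\le|P|\,b_0^j<b^j,$$
where we used $(\log|P|)/j=O(\beta^{11/10}\log(1/\beta)\,n)$.

We show by induction on $i$ that if $|T_i(\mathcal T)|<b^i$, then $(|P|+1)^i$ sets suffice for $\mathcal T$. For $i=0$ the hypothesis says that $\mathcal T$ is empty. For $i\ge1$, let $U$ consist of the points that begin at least $b^{i-1}$ tuples of $T_i(\mathcal T)$. Then $|U|<b$.

For each $s\in\mathcal T$ not served by $U$, choose $x_s\notin U$ with $s(x_s)\le4\rho$, and then a point of $P\cap(x_s+\widehat Y_s)$. Let $\mathcal T_p$ consist of the functions that chose $p$, and let $x$ be the point $x_s$ of one of them. By (4), every function in $\mathcal T_p$ is at most $4\rho+2^h\le5\rho$ at $x$. So placing $x$ before a tuple of $T_{i-1}(\mathcal T_p)$ gives a tuple of $T_i(\mathcal T)$. As $x\notin U$, we get $|T_{i-1}(\mathcal T_p)|<b^{i-1}$.

By the inductive hypothesis, $1+|P|(|P|+1)^{i-1}\le(|P|+1)^i$ sets suffice. Finally, $j\log(|P|+1)=O(\beta^{7/10}\log(1/\beta)\,n)$ is at most $n/20$. $\Diamond$

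Apply Lemma 3 to the sets of Claim 2. For each $U$, fix a partition of $X$ into members of $\mathcal C$ that each meet $U$ at most once. Let $\pi(x)$ be the point of $U$ in the member containing $x$, if there is one. Now apply Lemma 5. All fibers belong to $\mathcal C$, and the other functions depend only on $(U,\mathcal P,\Phi)$. This case therefore needs at most $n^{O(1)}b+2^{n/2}$ functions.

Together, the two cases prove the theorem with $c_0=\beta/3$. $\square$

## 4 Affine cubes in knapsack sets

A *knapsack set* is a set $\{y\in\{0,1\}^p:w\cdot y\le\theta\}$ with $p\le n$ and real $w,\theta$. Counting the cells of a hyperplane arrangement shows that there are $2^{O(n^2)}$ of them. An *affine $d$-cube* is the image of $\{0,1\}^d$ under an injective affine map.

**Lemma 9.** *Let $d\ge2$ be even, let $r_0$ be an integer with $2d\le r_0\le n/2$, and let $\Gamma\ge1$. If a subset $Y'$ of a knapsack set $Y$ has fewer than $2^d/\Gamma$ points in every affine $d$-cube, then*
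$$|Y'|\le2\Big(\frac{en}{2r_0}\Big)^{2r_0}+\frac{n^2e^{d^2/r_0}}{\Gamma}\,|Y|.$$

*Proof.* After complementing and permuting coordinates, we may assume $0\le w_1\le\dots\le w_p$. Then $Y$ is closed under replacing consecutive entries $01$ by $10$. A string with fewer than $r_0$ occurrences of $01$ changes value fewer than $2r_0$ times. The first term bounds the number of these strings.

Let $Y'_r$ consist of the strings in $Y'$ with exactly $r\ge r_0$ occurrences of $01$, and let $i:=d/2$. The occurrences are disjoint. Choose $y\in Y'_r$ and $i$ of its occurrences, and reverse them to obtain $y'\in Y$. The numbers of occurrences of $01$ and $10$ in $y$ differ by at most one, and each reversal changes the latter by at most one. So $y'$ has between $r-i-1\ge d$ and $r+i+1$ occurrences of $10$. The original choice is recovered from $y'$ and $i$ of these occurrences.

Fix such a $y'$. Reversing arbitrary subsets of $d$ given occurrences of $10$ produces an affine $d$-cube. Since $\binom di\ge2^d/(d+1)$, at most a fraction $(d+1)/\Gamma$ of the $i$-subsets of these $d$ occurrences lead to $Y'$. By averaging, the same holds for the $i$-subsets of all occurrences. Hence
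$$|Y'_r|\binom ri\le|Y|\,\frac{d+1}{\Gamma}\binom{r+i+1}{i}.$$
The ratio of the two binomial coefficients is at most $\big(1+\frac{i+1}{r-i+1}\big)^i\le e^{d^2/r_0}$. Summing over $r$ completes the proof. $\square$

## 5 Description of $conv(B\setminus V)$

For a prefix $a\in\{0,1\}^j$, let $V_a:=\{y\in\{0,1\}^{n-j}:(a,y)\in V\}$. Fix $W\ge1$, and assign to each point of $B$ its shortest prefix $a$ with $|V_a|\le W$. Let $A_j$ be the set of assigned prefixes of length $j$. Then $|A_0|\le1$. For $j\ge1$ we have $|A_j|\le2m/W$, since more than $W$ points of $V$ extend the parent of each member.

Let $X_j$ consist of the points $(a,y)\in B\setminus V$ with $a\in A_j$. These sets partition $B\setminus V$, so we may treat each separately. Write an affine function that is nonnegative on $B\setminus V$ as $s(a,y)=u(a)+v(y)$, with $v$ linear.

Suppose that each $(a,y)\in X_j$ is assigned, independently of $s$, a set of suffixes $Z\ni y$ disjoint from $V_a$. Let $v(Z):=\min_Zv$, so that $u(a)+v(Z)\ge0$. Then
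$$s(a,y)=\big(v(y)-v(Z)\big)+\int_{-\infty}^{\infty}[a\notin S_\theta]\,[Z\cap Y_\theta=\emptyset]\,d\theta,\tag{5}$$
where
$$S_\theta:=\{a'\in\{0,1\}^j:u(a')<-\theta\},\qquad Y_\theta:=\{y'\in\{0,1\}^{n-j}:v(y')\le\theta\}.$$
Indeed, the integrand equals 1 exactly when $-u(a)\le\theta<v(Z)$. Since $s<0$ on $S_\theta\times Y_\theta$, the integral is a nonnegative combination of the functions
$$[a\notin S]\,[Z\cap Y=\emptyset],\qquad S,Y\text{ knapsack sets with }S\times Y\subseteq V.\tag{6}$$
Regard the assigned pairs $(a,Z)$ as the edges of a bipartite graph. Then (6) is $f_{S,T}$ for the independent pair with $T=\{Z:Z\cap Y\ne\emptyset\}$, and there are $2^{O(n^2)}$ such pairs.

The next lemma handles the first term of (5). A *coset* of a matrix $H$ over $\mathbb F_2$ is a nonempty set $\{y:Hy=\eta\}$.

**Lemma 10.** *Let $H$ have $r$ rows and at most $n$ columns, and let $Z(y)$ be its coset containing $y$. The functions $v(y)-v(Z(y))$, with $v$ linear, have a dictionary of at most $2n2^r$ indicator functions.*

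*Proof.* Let $v(y)=\sum_iw_iy_i$, and let $\eta_i(y):=H(y_1,\dots,y_i,0,\dots,0)$. Let $D_i(\eta)$ be the minimum of $\sum_{l\le i}w_ly_l$ subject to $\eta_i(y)=\eta$. Then
$$v(y)-v(Z(y))=\sum_i\big(D_{i-1}(\eta_{i-1}(y))+w_iy_i-D_i(\eta_i(y))\big).$$
The $i$-th term is nonnegative and depends on $y$ only through $(\eta_{i-1}(y),y_i)$. $\square$

*Proof of Theorem 1(a).* Let $k:=\log m/\log(2n/\log m)$. We must find a dictionary of size $n^{O(1)}m2^{-\Omega(k)}$. If $k$ is bounded, then $m\le(2n)^k$ is polynomial in $n$, and the bound of [2] suffices. So assume that $k$ is large.

Let $W:=\sqrt m$ and $r_0:=\lfloor k/200\rfloor$. Let $d$ be the largest even integer not exceeding $c_0r_0/10$, and let $K:=2^{c_0d/5}=2^{\Omega(k)}$. Then
$$e^{d^2/r_0}\le K\le m^{1/8},\qquad2(en/(2r_0))^{2r_0}\le2(100en/k)^{k/100}\le m^{1/4}.$$
The last inequality uses $\log(100en/k)\le10\log(2n/\log m)$.

Call a set *rich* if it lies in an affine $d$-cube and has at least $2^d/K^4$ points. Let $Y$ be a knapsack set with $|Y|\le KW$, and let $Y'\subseteq Y$ have no rich subset. Lemma 9 gives
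$$|Y'|\le m^{1/4}+n^2W/K^2\le2n^2W/K^2.\tag{7}$$

Fix $j$. Let $\Sigma$ be the set of suffixes $y$ such that $(a,y)\in V$ for more than $W/K$ prefixes $a\in\{0,1\}^j$. Then $|\Sigma|\le KW$ and $|A_j|\le2W$. Remove rich subsets from $A_j$ until none remains. Let $A'$ be their union and $A''$ the remainder. Split $\Sigma$ into $\Sigma'$ and $\Sigma''$ in the same way. We divide the points $(a,y)\in X_j$ into three cases.

**Case 1:** $a\in A'$, $y\in\Sigma'$.

The set $A'\times\Sigma'$ is a disjoint union of at most $2mK^9/4^d$ products of rich sets. Each product lies in an affine $2d$-cube. By Theorem 8, its points outside $V$ need at most $2^{2d(1-c_0)}=4^d/K^{10}$ functions. The total is at most $2m/K$.

**Case 2:** $a\in A''$, $y\in\Sigma'$.

Take $Z=\{y\}$, so that the first term of (5) vanishes. Consider a pair $(S,Y)$ in (6). Either $|Y|\le W/K$, or $|S|\le m/|Y|\le KW$. In the latter event, (7) gives $|S\cap A''|\le2n^2W/K^2$. Apply Lemma 6(ii) to the graph between $A''$ and $\Sigma'$, once from each side. Both kinds of pairs need $n^{O(1)}m/K$ functions.

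**Case 3:** $y\notin\Sigma'$.

Let $H$ be a random matrix over $\mathbb F_2$ with $\lceil\log(4KW)\rceil$ rows, and let $\bar H$ consist of its first $\lceil\log(4W)\rceil$ rows. Let $Z\subseteq\bar Z$ be their cosets containing $y$. By a union bound, with probability at least $1/2$,
$$Z\cap\Sigma'=\emptyset\qquad\text{and}\qquad\bar Z\cap V_a=\emptyset.$$
Hence some $n+1$ matrices include a suitable one for every point. Assign one to each point, and treat each matrix separately. There are at most $8KW$ sets $Z$ and $8W$ sets $\bar Z$. By Lemma 10, the first term of (5) needs $O(nKW)$ functions.

Consider a pair $(S,Y)$ in (6) with $|S|\le W/K$. If $\bar Z$ meets $Y$, then $a\notin S$. Therefore
$$[a\notin S][Z\cap Y=\emptyset]=[a\notin S][\bar Z\cap Y=\emptyset]+[Z\cap Y=\emptyset,\ \bar Z\cap Y\ne\emptyset].$$
The last term is generated by the indicators of the sets $Z$. By Lemma 6(ii) for the graph of pairs $(a,\bar Z)$, the other term needs $n^{O(1)}m/K$ functions.

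If instead $|S|>W/K$, then $Y\subseteq\Sigma$. The assigned sets $Z$ avoid $\Sigma'$, so at most $|Y\cap\Sigma''|$ of them meet $Y$. By (7), this number is at most $2n^2W/K^2$. Lemma 6(ii), with the sides exchanged, again gives $n^{O(1)}m/K$ functions.

Summing over the cases, the matrices and $j$ proves (a). $\square$

*Proof of Theorem 1(b).* We may assume that $m$ is large. Let $t:=\lfloor(\log m)/20\rfloor$, $W:=nt$ and $r:=\lceil\log(nW^2t)\rceil$. Then $\sum_j|A_j|=O(m/t)$. Fix $j$, and let $m_j:=\sum_{a\in A_j}|V_a|$, so that $\sum_jm_j=m$.

Take a random matrix $H_0$ over $\mathbb F_2$ with $r$ rows. For each $a\in A_j$, split the space of suffixes by the successive rows of $H_0$. Stop splitting a coset when it contains at most $t$ points of $V_a$, or when all rows are used. For each resulting coset $Q$, call $(a,Q)$ a *leaf*. The leaf is *overloaded* if $|Q\cap V_a|>t$.

Counting colliding pairs shows that the expected number of cosets of the first $i$ rows with more than $t$ points of $V_a$ is at most $\min\{2^i,|V_a|^22^{-i}t^{-2}\}$. These bounds sum to at most $4|V_a|/t$. By Markov's inequality, we can fix $H_0$ with $O(|A_j|+m_j/t)$ leaves, of which $O(m_j/(nWt))$ are overloaded.

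As in Case 3, there are $n+1$ matrices with $\lceil\log(2W)\rceil$ rows such that, for each $(a,y)\in X_j$, the coset of $y$ for one of them avoids $V_a$. Let $Z$ be the intersection of that coset with the leaf coset $Q\ni y$. Each $Q$ gives $O(nW)$ sets $Z$. Each $Z$ is a coset of an initial segment of $H_0$ stacked on one of the $n+1$ matrices. By Lemma 10, the first term of (5) needs $O(n^2W2^r)=O(n^6t^4)$ functions.

For overloaded leaves we use one indicator for each pair $(a,Z)$, which costs $O(m_j/t)$ in total. Now fix $Q$, and let $A_Q$ consist of the prefixes $a$ for which $(a,Q)$ is a leaf that is not overloaded. For $\tau\subseteq Q$, let $S_\tau:=\{a\in A_Q:\tau\subseteq V_a\}$. Given $(S,Y)$ in (6), take $\tau=Y\cap Q$. Then $S\cap A_Q\subseteq S_\tau$, and on these leaves
$$[a\notin S][Z\cap Y=\emptyset]=[a\in S_\tau\setminus S]+[a\notin S_\tau][Z\cap\tau=\emptyset].$$
The first term on the right is generated by the $|A_Q|$ prefix indicators.

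Each $a$ lies in $S_\tau$ for at most $2^t$ sets $\tau$. So at most $|A_Q|$ sets $\tau$ have $|S_\tau|\ge2^t$. For these we put the second term itself into the dictionary. For the other sets $\tau$, join two prefixes whenever they lie in a common $S_\tau$. This graph has degree less than $4^t$, so it has a proper coloring with $4^t$ colors. By Lemma 6(i) for the color classes, the remaining second terms need $O(|A_Q|+4^tnW)$ functions.

There are fewer than $2^{r+1}$ cosets $Q$ for each $j$. Summing over $Q$ and $j$, the dictionary has size
$$O\big(m/t+n^7t^4+4^tn^6t^4\big).$$
Since $n\le m^{1/8}$ and $4^t\le m^{1/10}$, this is $O(m/\log m)$. $\square$

*Proof of Theorem 1(c).* Let $W:=\sqrt m/n$. For each $j$, take $n+1$ matrices with $\lceil\log(2W)\rceil$ rows as above, and assign to each $(a,y)\in X_j$ a coset $Z\ni y$ that avoids $V_a$. Let $\mathcal L$ be the space of functions on $B\setminus V$ spanned, over all $j$, by the indicators of the assigned prefixes, the indicators of the assigned cosets, and the indicators from Lemma 10. Then
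$$\dim\mathcal L=O(nm/W+n^3W)=O(n^2\sqrt m).$$

On $X_j$, the function (6) equals $1-[a\in S]-[Z\cap Y\ne\emptyset]$. Its extension by zero thus lies in $\mathcal L$ and takes values in $\{0,1\}$, so it is its own square. By (5), every slack function is a sum of squares of elements of $\mathcal L$.

Let $F(x)$ list the values at $x$ of a basis of $\mathcal L$. Then $s(x)=\langle M_s,F(x)F(x)^\top\rangle$ for a positive semidefinite matrix $M_s$. By [8], a positive semidefinite factorization of the slack matrix yields a semidefinite extended formulation of the same order. $\square$
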